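\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\dtr}{\twoheadrightarrow}
\newcommand{\conf}[2]{\overline{\mS}_{#1}(#2)}
\newcommand{\APS}{\textsf{APS}}
\newcommand{\QPS}{\textsf{QPS}}

\begin{document}

\title{A Short Proof of the Deep--Koutris Characterization\\ of Arbitrage-Free Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who charges for queries over a database needs prices that a buyer cannot undercut by purchasing other queries. For deterministic queries, Deep and Koutris characterized such prices as monotone and subadditive functions over semilattices. They gave one proof for answer-dependent prices, using conflict sets, and another for instance-independent prices, using partitions. We prove both characterizations, for an arbitrary query language, by a single argument. We regard a conflict set as a partial partition with one block, so that both settings carry the same refinement order. One lemma about this order and an explicit formula for the representing function then give the whole result.
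\end{abstract}

\section{Introduction}

In query-based data pricing, a buyer pays for the answers to the queries of her choice. Since different queries reveal overlapping information, their prices cannot be chosen independently. There is {\em information arbitrage} if an answer can be deduced from a cheaper one, and {\em bundle arbitrage} if a bundle of queries costs more than its parts bought separately~\cite{KUBHS,LK}.

Deep and Koutris~\cite{DK} determined which prices for deterministic queries avoid each kind of arbitrage. They did so for {\em answer-dependent} schemes (\APS), in which the seller may look at the answer when setting the price, and for {\em instance-independent} schemes (\QPS), in which she may not. Their main result consists of four equivalences: in each scheme, freedom from information arbitrage corresponds to monotonicity, and freedom from bundle arbitrage to subadditivity, over suitable semilattices.

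Their proof is elementary, but it develops the two schemes separately. For each one, it relates determinacy to an order, computes the join, shows that the price is a well-defined function on the semilattices, and checks that this function is monotone. The four equivalences rest on six lemmas.\footnote{The equivalences are Theorems 3.8, 3.11, 4.13 and 4.14, and the lemmas are 3.5, 3.6, 3.9, 3.10, 4.5 and 4.6. We use the numbering of the arXiv version of~\cite{DK} throughout.}

\medskip\noindent\textbf{Our Contribution.}
We prove all four equivalences from the definitions, with no added hypothesis, using one short lemma. There are three savings.

First, the two schemes need only one proof. A query splits the possible databases into blocks according to its answer. Keeping all the blocks gives the object used for \QPS, and keeping only the block of the true database gives the object used for \APS. Both are ordered by refinement, and Lemma~\ref{lem:order} describes that order.

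Second, we write the representing function down: its value at an element is the lowest price of anything at least as informative. This function is well defined and monotone by its form, and one inequality shows that it returns the given prices. The formula adapts the cheapest-views price of Koutris et al.~\cite{KUBHS}.

Third, we do not need to compute joins. The same lemma shows that the union of two bundles gives their least upper bound.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:framework} gives the definitions and states the characterization, and Section~\ref{sec:proof} proves it. Section~\ref{sec:beyond} asks whether the semilattices can be dropped from the answer-dependent statement. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Framework}
\label{sec:framework}

The framework in this section is that of~\cite{DK}.

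\subsection{Preliminaries}

Let $\mI$ be a nonempty set of possible databases. (It is countable in~\cite{DK}, but we do not use this.) A {\em query} is a deterministic function on $\mI$, and a {\em language} $\mL$ is any set of queries. A {\em bundle} $\bQ$ is a finite subset of $\mL$, and its answer $\bQ(D)$ lists the answers of its members. We write $B(\mL)$ for the set of bundles and $\bQ_1,\bQ_2$ for the union of two bundles.

The {\em block} of a database $D$ and the {\em conflict set} of the answer $E=\bQ(D)$ are
\[
[D]_\bQ=\{D'\in\mI \mid \bQ(D')=\bQ(D)\},\qquad \conf{\bQ}{E}=\mI\setminus[D]_\bQ .
\]
The blocks form a partition $\mP_\bQ$ of $\mI$. More generally, a {\em partial partition} is a family of disjoint nonempty subsets of $\mI$, again called blocks, that need not cover $\mI$. Partial partitions are ordered by {\em refinement}: $A_1\preceq A_2$ if each block of $A_2$ lies inside a block of $A_1$. We consider the sets
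\[
\mS_D^\mL=\{\conf{\bQ}{\bQ(D)} \mid \bQ\in B(\mL)\},\qquad
\Pi_\mI^\mL=\{\mP_\bQ \mid \bQ\in B(\mL)\},
\]
ordered by $\subseteq$ and $\preceq$ respectively.

A {\em join-semilattice} is a partial order in which any two elements $A_1,A_2$ have a least upper bound $A_1\vee A_2$. A real function $f$ is {\em monotone} over it if $f$ preserves the order, and {\em subadditive} over it if $f(A_1\vee A_2)\le f(A_1)+f(A_2)$ for all $A_1,A_2$.

\subsection{Prices and Arbitrage Conditions}

A pricing function takes values in $\mathbb{R}_+$. It has the form $p(\bQ,E)$ in \APS, where $E$ is a possible answer of $\bQ$, and the form $p(\bQ)$ in \QPS. The arbitrage conditions for \APS\ concern one database at a time, while those for \QPS\ concern all databases at once. The following notation lets us state them together.

\begin{definition}[Scope]
The {\em scopes} of \APS\ are the singletons $X=\{D\}$ with $D\in\mI$, and we set $p_X(\bQ)=p(\bQ,\bQ(D))$. The only scope of \QPS\ is $X=\mI$, and we set $p_X(\bQ)=p(\bQ)$.
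\end{definition}

In both schemes, $p_X(\bQ)$ depends only on $\bQ$ and on the set $\bQ(X)=\{\bQ(D)\mid D\in X\}$.

We say that $\bQ_2$ {\em determines} $\bQ_1$ on $X$, written $X\vdash\bQ_2\dtr\bQ_1$, if $\bQ_1$ is constant on $[D]_{\bQ_2}$ for every $D\in X$. For $X=\{D\}$ this is the data-dependent determinacy of~\cite{DK}, and for $X=\mI$ it is their information-theoretic determinacy.

\begin{definition}[Arbitrage]
A pricing function $p$ has {\em no information arbitrage} if, for all scopes $X$ and bundles $\bQ_1,\bQ_2$,
\begin{equation}\label{eq:info}
X\vdash\bQ_2\dtr\bQ_1 \quad\Longrightarrow\quad p_X(\bQ_1)\le p_X(\bQ_2).
\end{equation}
It has {\em no bundle arbitrage} if, for all scopes $X$ and bundles $\bQ_1,\bQ_2$,
\begin{equation}\label{eq:bundle}
p_X(\bQ_1,\bQ_2)\le p_X(\bQ_1)+p_X(\bQ_2).
\end{equation}
It is {\em arbitrage-free} if both conditions hold.
\end{definition}

\subsection{The Characterization}

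\begin{theorem}[Deep and Koutris~\cite{DK}]\label{thm:main}
Let $\mL$ be any language of deterministic queries on $\mI$. Then $\Pi_\mI^\mL$ and all the $\mS_D^\mL$ are join-semilattices, and the following hold.
\begin{enumerate}
\item[(a)] An answer-dependent $p$ has no information arbitrage if and only if $p(\bQ,E)=f(\conf{\bQ}{E})$ for some $f:2^\mI\setminus\{\mI\}\to\mathbb{R}_+$ that is monotone over every $\mS_D^\mL$.
\item[(b)] An instance-independent $p$ has no information arbitrage if and only if $p(\bQ)=f(\mP_\bQ)$ for some monotone $f:\Pi_\mI^\mL\to\mathbb{R}_+$.
\item[(c)] A pricing function $p(\bQ,E)=f(\conf{\bQ}{E})$ has no bundle arbitrage if and only if $f$ is subadditive over every $\mS_D^\mL$.
\item[(d)] A pricing function $p(\bQ)=f(\mP_\bQ)$ has no bundle arbitrage if and only if $f$ is subadditive over $\Pi_\mI^\mL$.
\end{enumerate}
\end{theorem}

Note that in (a) one function $f$ must serve every database, and that in (c) and (d) the function $f$ is not assumed to be monotone.

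\section{One Proof for Both Schemes}
\label{sec:proof}

Throughout this section we fix either scheme, and $X,Y$ range over its scopes.

\subsection{Queries as Partial Partitions}

We keep those blocks of a bundle that meet the scope:
\[
\mP_\bQ^X=\{[D]_\bQ\mid D\in X\},\qquad L_X=\{\mP_\bQ^X\mid \bQ\in B(\mL)\}.
\]
For \QPS, these are $\mP_\bQ$ and $\Pi_\mI^\mL$. For \APS, we identify each set $C\subsetneq\mI$ with the one-block partial partition $\{\mI\setminus C\}$. Then $\subseteq$ becomes $\preceq$, the conflict set of $\bQ(D)$ becomes $\mP_\bQ^{\{D\}}$, and $\mS_D^\mL$ becomes $L_{\{D\}}$. Thus all parts of Theorem~\ref{thm:main} concern the orders $(L_X,\preceq)$ and the identity
\begin{equation}\label{eq:rep}
p_X(\bQ)=f(\mP_\bQ^X)\qquad\text{for all $X$ and $\bQ$}.
\end{equation}

\begin{example}
Let $\mI=\{00,01,10,11\}$ and let $\bQ$ return the first bit. The scope $\mI$ gives the partition $\{\{00,01\},\{10,11\}\}$. The scopes $\{00\}$ and $\{01\}$ both give $\{\{00,01\}\}$, which stands for the conflict set $\{10,11\}$.
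\end{example}

As the example shows, different scopes can produce the same element. Our lemma therefore allows two scopes.

\begin{lemma}\label{lem:order}
For scopes $X,Y$ of the same scheme, $\mP_{\bQ_1}^X\preceq\mP_{\bQ_2}^Y$ if and only if $Y\vdash\bQ_2\dtr\bQ_1$ and $\bQ_1(Y)=\bQ_1(X)$.
\end{lemma}

\begin{proof}
The blocks of $\mP_{\bQ_1}^X$ are the preimages under $\bQ_1$ of the answers in $\bQ_1(X)$. So the refinement says that, for each $D\in Y$, the bundle $\bQ_1$ is constant on $[D]_{\bQ_2}$ and its value $\bQ_1(D)$ lies in $\bQ_1(X)$. That is, $Y\vdash\bQ_2\dtr\bQ_1$ and $\bQ_1(Y)\subseteq\bQ_1(X)$. This inclusion cannot be strict, since either $X=Y$ or both sides are singletons.
\end{proof}

\subsection{Proof of the Characterization}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Parts (a) and (b).} If \eqref{eq:rep} holds with $f$ monotone over every $L_X$, then Lemma~\ref{lem:order} with $Y=X$ gives \eqref{eq:info}. Conversely, assume \eqref{eq:info}, and for $A\in\bigcup_X L_X$ define
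\begin{equation}\label{eq:formula}
f(A)=\inf\{\,p_Y(\bQ_2)\mid Y\text{ a scope},\ \bQ_2\in B(\mL),\ A\preceq\mP_{\bQ_2}^Y\,\}.
\end{equation}
The set on the right shrinks as $A$ grows, so $f$ is monotone. For $A=\mP_{\bQ_1}^X$ the set contains $p_X(\bQ_1)$, and by Lemma~\ref{lem:order} each of its members satisfies
\[
p_Y(\bQ_2)\ \ge\ p_Y(\bQ_1)\ =\ p_X(\bQ_1).
\]
Here the inequality is \eqref{eq:info}, and the equality holds because $\bQ_1(Y)=\bQ_1(X)$. Hence $f(A)=p_X(\bQ_1)$, which is \eqref{eq:rep}. In (a), give $f$ arbitrary values on the sets that are not conflict sets.

{\em Joins, and parts (c) and (d).} A bundle determines the union $\bQ_1,\bQ_2$ on $X$ exactly when it determines both $\bQ_1$ and $\bQ_2$ on $X$. Put $A_i=\mP_{\bQ_i}^X$. By Lemma~\ref{lem:order} with $Y=X$, an element of $L_X$ therefore lies above $\mP_{\bQ_1,\bQ_2}^X$ exactly when it lies above both $A_1$ and $A_2$. So $A_1\vee A_2$ exists and equals $\mP_{\bQ_1,\bQ_2}^X$. For any $f$ satisfying \eqref{eq:rep}, condition \eqref{eq:bundle} now reads
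\[
f(A_1\vee A_2)\le f(A_1)+f(A_2),
\]
where $A_1,A_2$ range over all of $L_X$ as the two bundles vary.
\end{proof}

Since $[D]_{\bQ_1,\bQ_2}=[D]_{\bQ_1}\cap[D]_{\bQ_2}$, the join obtained here has the concrete forms given in~\cite{DK}: the union of conflict sets for \APS, and the coarsest common refinement for \QPS.

\section{Beyond the Semilattices}
\label{sec:beyond}

One might hope to simplify the answer-dependent statement as well, by asking for $f$ to be monotone and subadditive over all proper subsets of $\mI$. This section, which is not needed for the proof above, examines that possibility. For monotonicity, formula \eqref{eq:formula} already suffices when the whole database is for sale.

\begin{corollary}
Suppose that some bundle is injective on $\mI$. Then every answer-dependent $p$ with no information arbitrage has the form $p(\bQ,E)=f(\conf{\bQ}{E})$ with $f:2^\mI\setminus\{\mI\}\to\mathbb{R}_+$ monotone over its whole domain.
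\end{corollary}

\begin{proof}
Each $C\subsetneq\mI$ lies in some $\mI\setminus\{D\}$, which is a conflict set of the injective bundle. Hence \eqref{eq:formula} gives a finite value at every such $C$. Monotonicity and \eqref{eq:rep} follow as before.
\end{proof}

We cannot in general have subadditivity over the whole domain at the same time. The next example shows this, using the splitting of $\mI$ from the proof of~\cite[Lemma 3.19]{DK}.

\begin{example}\label{ex:local}
Let $\mI=\{0,1\}^3$, let $\mL$ consist of the three queries that each return one bit, and let $p(\bQ,E)=|\bQ|$. On any scope, $\bQ_2$ determines $\bQ_1$ exactly when $\bQ_1\subseteq\bQ_2$, so $p$ is arbitrage-free.

Suppose that $p(\bQ,E)=f(\conf{\bQ}{E})$, where $f$ is monotone over $2^\mI\setminus\{\mI\}$ and $f(C\cup C')\le f(C)+f(C')$ whenever $C\cup C'\neq\mI$. Let $C_b$ be the set of databases with first bit $b$. Both $C_0$ and $C_1$ are conflict sets of a single query, and $\mI\setminus\{000\}$ is a conflict set of the bundle of all three. This gives the contradiction
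\[
3=f(\mI\setminus\{000\})\le f(C_0\setminus\{000\})+f(C_1)\le f(C_0)+f(C_1)=2 .
\]
\end{example}

\section{Related Work}
\label{sec:related}

The closest work is~\cite{DK}. Theorem~\ref{thm:main}, the two kinds of semilattice, and the correspondence between determinacy and order all come from that paper. In particular, the case $X=Y$ of Lemma~\ref{lem:order} amounts to its Lemmas 3.6 and 4.5. The pricing schemes and the separate arbitrage conditions go back to Lin and Kifer~\cite{LK}. Our contribution is the common proof.

Koutris et al.~\cite{KUBHS} price a query by the cheapest collection of explicitly priced views that determines it, and \cite[Section 3.2]{DK} recasts this as a set cover construction. Formula \eqref{eq:formula} is that idea restricted to a single purchase, and we use it to represent prices that are already given. It is also the usual way to extend a monotone function on a partial order. The fact that determining a union means determining each of its parts is a standard property of determinacy.

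Partial partitions are likewise standard; see Ronse~\cite{Ronse} for their lattice. In the study of information flow, equivalence relations~\cite{LR} and partial equivalence relations~\cite{SS} have long served to describe what an observer can distinguish.

Versions of the characterization are quoted from~\cite{DK} in the work of Chawla et al.~\cite{CDKT} on revenue maximization and in the survey~\cite{ZBL}. Wu et al.~\cite{WJFLR} relate the arbitrage conditions for queries and for noisy models through Blackwell dominance. Their prices are posted before the answer is seen, which corresponds to the instance-independent scheme. We know of no earlier proof that treats the two schemes together.

\section{Conclusion}
\label{sec:conclusion}

For deterministic queries, the answer-dependent and instance-independent characterizations are the same statement about partial partitions, read at a single database or at all of them. Both follow from Lemma~\ref{lem:order} and formula \eqref{eq:formula}. Example~\ref{ex:local} shows that, for general languages, the answer-dependent statement cannot be strengthened to a function that is monotone and subadditive over all proper subsets of $\mI$.

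\end{document}
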